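# How Much Variance Do Co-ordinate Control Variates Remove? The Log-Concave Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian target, control variates built from the co-ordinate functions remove all the asymptotic variance of the random-scan Gibbs estimates of the mean. We determine what survives of this guarantee when the target is only known to be log-concave. For every log-concave density on $\mathbb R^k$ and any selection probabilities, they remove at least a fraction $c/k$ of the standardized total asymptotic variance, with $c$ universal. No smoothness, strong convexity or drift condition is assumed. The order $1/k$ is exact. For contrasts of independent uniform variables, at most a fraction $41/k$ is removed from the variance of any co-ordinate, and polynomial basis functions of degree $r$ remove at most $41r^2/k$. The same example shows that the Gibbs analogue of the Kannan–Lovász–Simonovits inequality is false.

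## 1 Introduction

Gibbs samplers are routinely used to compute posterior means, and the error of the resulting averages is governed by their asymptotic variance. Control variates reduce this variance without altering the sampler. Following Henderson (1997), one subtracts from the function of interest a term $U=G-PG$, where $P$ is the transition kernel and $G$ is a combination of chosen basis functions.

Dellaportas and Kontoyiannis (2010), hereafter DK, showed how to estimate the best combination when the chain is reversible. They also proved that, for the random-scan Gibbs sampler with a Gaussian target, the Poisson equation for each co-ordinate has a linear solution. On this ground they recommend the co-ordinate functions as a default basis for general posteriors.

Many posteriors are far from Gaussian but still log-concave, among them those involving linear constraints or $\ell_1$ penalties. For such measures the Kannan–Lovász–Simonovits (KLS) inequality says that linear functions determine the relaxation time of the Langevin diffusion up to a universal factor. This suggests a question that does not appear to have been asked: *what fraction of the Gibbs variance are co-ordinate control variates guaranteed to remove when the target is log-concave?*

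### 1.1 Outline of the results

Let $\sigma_j^2$ be the asymptotic variance of the $j$th co-ordinate, and let $R_j$ be the part of it removed by the optimal co-ordinate control variates. The answer is as follows.

> *The worst-case guarantee.* For the random-scan Gibbs sampler on $\mathbb R^k$ with equal selection probabilities,
> $$\frac ck\;\le\;\inf_{\pi\ \text{log-concave}}\ \max_{1\le j\le k}\frac{R_j}{\sigma_j^2}\;\le\;\frac{41}k .$$

The lower bound follows from the *first main result*, Theorem 1 in Section 3. It bounds the total asymptotic variance, for every log-concave target, in terms of the covariance matrix and the mean conditional variances. It also yields a central limit theorem for the DK estimator without their drift assumption.

The upper bound is part of the *second main result*, Theorem 2 in Section 4. In the example given there, the slow variable is a midrange. Polynomials of low degree track it poorly, for the same reason that the sample mean estimates the centre of a uniform distribution poorly.

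Section 5 proves Theorem 1 from three estimates, whose proofs are in the Appendix. Section 6 contains concluding remarks.

### 1.2 Related work

Poisson solutions for Gaussian targets have been used to build control variates for other samplers by Alexopoulos et al. (2022) and Titsias et al. (2025). Mijatović and Vogrinc (2017) quantify a variance reduction in high dimension for random-walk Metropolis on product targets.

Convergence rates of the Gibbs sampler are known for Gaussian targets (Roberts and Sahu, 1997), for smooth strongly log-concave targets (Ascolani et al., 2024), and under isoperimetry with regular conditionals (Goyal et al., 2025).

The closest result for non-smooth targets is that of Kook and Vempala (2026). For the uniform law on a convex body of inradius $\varrho$ and Poincaré constant $C_P$, they bound the relaxation time by $Ck^3C_P/\varrho^2$. For uniform targets this gives a guaranteed fraction of order $k^{-7/2}$; see Section 3. Like them, we use vector fields as dual certificates and contract the target by a factor $1-O(1/k)$. However, we do not pass through a spectral gap, which Example 3 shows to be impossible here.

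The method also draws on the Stein kernels of Courtade et al. (2019) and on the transport proofs of the HWI inequality (Otto and Villani, 2000; Cordero-Erausquin, 2002). Theorem 1 is a Gibbs counterpart of the $H^{-1}$ bound for co-ordinate functions behind the thin-shell theorem (Klartag and Lehec, 2025); see Letwin (2026) for an anisotropic thin-shell bound. The mechanism in Theorem 2 resembles the slow motion of cut-points in ordinal regression (Cowles, 1996).

## 2 Control Variates for the Gibbs Sampler

### 2.1 The setting

Let $\pi$ have a log-concave density $p=e^{-V}$ on $\mathbb R^k$ and covariance matrix $\Sigma$, and let $X\sim\pi$. Write $X_{-i}$ for the co-ordinates other than the $i$th, and $P_ig=E[g(X)\mid X_{-i}]$. Given selection probabilities $\alpha_i>0$, the random-scan Gibbs sampler has kernel $P=\sum_i\alpha_iP_i$. The letters $c,C$ denote positive universal constants that may change from line to line.

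Each $P_i$ is an orthogonal projection on $L^2(\pi)$, so $0\preceq P\preceq I$. The Dirichlet form is
$$\mathcal E(g)=\langle g,(I-P)g\rangle_\pi=\sum_i\alpha_i\,E\big[(g-P_ig)^2\big].$$
If $\mathcal E(g)=0$, then $g$ is a.e. constant on each box inside the support, and hence a.e. constant. The stationary chain is therefore ergodic.

Let $\mu_n(F)$ be the average of $F\in L^2(\pi)$ over $n$ steps of the stationary chain, and put $\bar F=F-\pi(F)$. By the spectral theorem, the asymptotic variance $\sigma_F^2=\lim n\operatorname{Var}\mu_n(F)\in[0,\infty]$ satisfies
$$\sigma_F^2=\Big\langle\bar F,\frac{I+P}{I-P}\bar F\Big\rangle_\pi=2\|F\|_{-1}^2-\operatorname{Var}F,
\qquad
\|F\|_{-1}^2:=\sup_g\frac{\operatorname{Cov}(F,g)^2}{\mathcal E(g)}. \tag{1}$$
The supremum may be restricted to any dense subset of $L^2(\pi)$. Finally, define
$$d_i=E\operatorname{Var}(X_i\mid X_{-i}),\qquad D=\operatorname{diag}(\alpha_1d_1,\dots,\alpha_kd_k).$$
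Thus $2D_{ii}$ is the mean squared one-step change in the $i$th co-ordinate.

### 2.2 The variance removed

Suppose $\sigma_F^2<\infty$ and $U=G-PG$ with $G\in L^2(\pi)$. Expanding the quadratic form in (1) gives
$$\sigma_F^2-\sigma_{F-U}^2=2\langle\bar F,(I+P)G\rangle_\pi-\langle G,(I-P^2)G\rangle_\pi. \tag{2}$$
For $F(x)=x_j$, write $\sigma_j^2=\sigma_F^2$, and let $R_j$ be the maximum of the right-hand side of (2) over linear functions $G(x)=\langle\theta,x\rangle$.

**Proposition 1.** *For each $j$,*
$$\tfrac12(\Sigma D^{-1}\Sigma)_{jj}\le R_j\le4(\Sigma D^{-1}\Sigma)_{jj}.$$

*Proof.* Rescaling the co-ordinates, we may assume $D=I$. For $G=\langle\theta,x\rangle$ we have $G-P_iG=\theta_i(x_i-P_ix_i)$, so $\mathcal E(G)=|\theta|^2$. Since $\mathcal E(G)\le\operatorname{Var}G$, it follows that $\Sigma\succeq I$.

Define the symmetric matrix $\Gamma$ by $\theta^t\Gamma\theta=\langle G,(I-P^2)G\rangle_\pi$. Then $I\preceq\Gamma\preceq2I$, and the right-hand side of (2) equals $2e_j^t(2\Sigma-I)\theta-\theta^t\Gamma\theta$. It is maximized at $\theta^*=\Gamma^{-1}(2\Sigma-I)e_j$, with value
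$$R_j=e_j^t(2\Sigma-I)\Gamma^{-1}(2\Sigma-I)e_j .$$
The claim follows from $\Sigma^2\preceq(2\Sigma-I)^2\preceq4\Sigma^2$. $\square$

The vector $\theta^*$ is the one identified in Proposition 2 of DK. We write $\mu_{n,\mathrm K}(F)$ for their estimator, in which $\theta^*$ is replaced by its empirical version $\hat\theta_{n,\mathrm K}$.

## 3 A Guarantee for All Log-Concave Targets

To add variances across co-ordinates, we measure each in units of its own mean squared step. Put
$$S(\pi)=\operatorname{tr}\big[(D^{-1}\Sigma)^2\big].$$

**Theorem 1.** *There is a universal constant $C$ such that, for every $k$, every log-concave density on $\mathbb R^k$ and all positive selection probabilities,*
$$\frac12\,S(\pi)\;\le\;\sum_{j=1}^k\frac{R_j}{D_{jj}}\;\le\;\sum_{j=1}^k\frac{\sigma_j^2}{D_{jj}}\;\le\;C\,k\,S(\pi). \tag{3}$$
*In particular, co-ordinate control variates remove at least a fraction $1/(2Ck)$ of the standardized total variance, and $R_j/\sigma_j^2\ge1/(2Ck)$ for at least one $j$.*

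The first inequality comes from Proposition 1. The second comes from (2), once the $\sigma_j^2$ are known to be finite. The last is proved in Section 5.

**Corollary 1.** *For every log-concave target and $F(x)=x_j$, the stationary chain satisfies*
$$\sqrt n\,[\mu_n(F)-\pi(F)]\xrightarrow{\mathcal D}N(0,\sigma_j^2),\qquad
\sqrt n\,[\mu_{n,\mathrm K}(F)-\pi(F)]\xrightarrow{\mathcal D}N(0,\sigma_j^2-R_j).$$

*Proof.* A stationary, ergodic, reversible chain satisfies the central limit theorem for every square-integrable function of finite asymptotic variance (Kipnis and Varadhan, 1986). This applies to $F$ by Theorem 1, to each $U_i=x_i-Px_i$ by (1), and to their linear combinations. The ergodic theorem and Proposition 1 of DK give $\hat\theta_{n,\mathrm K}\to\theta^*$ a.s. Now apply Slutsky's lemma. $\square$

It is useful to see what a bound on the relaxation time would give. Take $\alpha_i=1/k$, rescale so that all $d_i=1$, and let $\Lambda$ be the top eigenvalue of $\Sigma$. A relaxation time $t_{\rm rel}$ yields $\sum_j\sigma_j^2\le2t_{\rm rel}\operatorname{tr}\Sigma$. On the other hand, $\sum_jR_j$ is of order $k\operatorname{tr}\Sigma^2$, and the inequality $\Lambda\operatorname{tr}\Sigma\le\sqrt k\operatorname{tr}\Sigma^2$ is sharp in order.

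A convex body in this position has inradius at least $k^{-1/2}$, because $\Sigma\succeq I/k$. The Kook–Vempala bound then gives $t_{\rm rel}\le Ck^4\Lambda$, and a fraction of order $k^{-7/2}$. Even $t_{\rm rel}\le Ck^2\Lambda$, the best order compatible with Example 1 below, would give only $k^{-3/2}$ by this argument.

## 4 Examples

Throughout this section $\alpha_i=1/k$.

**Example 1. Contrasts of uniform variables.** Let $\xi_0,\dots,\xi_k$ be independent and uniform on $[0,1]$, and let $\pi$ be the law of
$$X_i=\xi_i-\xi_0,\qquad 1\le i\le k.$$
Its density is $\big(1-\operatorname{range}(0,x_1,\dots,x_k)\big)_+$, which is log-concave. The full conditionals are trapezoidal, so the sampler and its control variates are available in closed form.

**Theorem 2.** *For this target, let $F(x)=x_j$, and let $G$ be any polynomial of degree at most $r\ge1$ in each variable. Then $U=G-PG$ satisfies*
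$$\sigma_{F-U}^2\ge\Big(1-\frac{41r^2}{k}\Big)\sigma_F^2 .$$
*In particular, $R_j/\sigma_j^2\le41/k$ for every $j$.*

*Proof.* We first bound $\sigma_F^2$ from below. Let $g$ be the midrange of $(0,X_1,\dots,X_k)$, that is, the average of the largest and smallest entries. Then $g=\operatorname{mid}(\xi_0,\dots,\xi_k)-\xi_0$, and exchangeability gives $\operatorname{Cov}(F,g)=\operatorname{Var}\xi_0=1/12$.

Let $g_{-i}$ be the midrange computed without $X_i$. It differs from $g$ only when $\xi_i$ is the largest or smallest of the $k+1$ variables, and then by half a spacing. A spacing has second moment $2/((k+2)(k+3))$ and is independent of the ranks. Hence
$$\mathcal E(g)\le\frac1k\sum_iE(g-g_{-i})^2=\frac1{(k+1)(k+2)(k+3)}. \tag{4}$$
Since $\operatorname{Var}F=1/6$, formula (1) gives
$$\sigma_F^2\ge\frac{(k+1)(k+2)(k+3)-12}{72}\ge\frac{k^2(k+6)}{72}. \tag{5}$$

Next we bound the variance removed by $G$. For $1\le i\le k$, let $\eta_i^2=E\operatorname{Var}(G\mid\xi_l,\ l\ne i)$. These conditioning variables determine $X_{-i}$, so $\sum_i\eta_i^2\le k\,\mathcal E(G)$. By Cauchy–Schwarz,
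$$|\operatorname{Cov}(\xi_j,G)|\le\eta_j/\sqrt{12}\le\sqrt{k\,\mathcal E(G)/12}.$$
If $\phi$ is a polynomial of degree at most $r$ on $[0,1]$, its Legendre expansion gives
$$\Big(\int_0^1\phi'\Big)^2\le\operatorname{Var}\phi(\xi_1)\sum_{l\le r,\ l\ \rm odd}4(2l+1)\le12r^2\operatorname{Var}\phi(\xi_1).$$
Integration by parts in $\xi_0$ gives
$$\operatorname{Cov}(\xi_0,G)=-\sum_iE\big[\tfrac12\xi_0(1-\xi_0)\,\partial_iG(X)\big],$$
and the weight $\frac12\xi_0(1-\xi_0)$ has second moment $1/120$. Integrating the $i$th term first over $\xi_i$, we obtain
$$|\operatorname{Cov}(\xi_0,G)|\le\frac r{\sqrt{10}}\sum_i\eta_i\le\frac{rk}{\sqrt{10}}\sqrt{\mathcal E(G)}.$$
Also $\mathcal E(F)\le1/(6k)$. Therefore
$$|\langle F,(I+P)G\rangle_\pi|\le2|\operatorname{Cov}(F,G)|+\sqrt{\mathcal E(F)\mathcal E(G)}\le A\sqrt{\mathcal E(G)},
\qquad A=\sqrt{2/5}\;rk+\sqrt k .$$
Since $I-P^2\succeq I-P$, the right-hand side of (2) is at most $2A\sqrt{\mathcal E(G)}-\mathcal E(G)\le A^2$. By Cauchy–Schwarz, $A^2\le(\frac25+\frac16)r^2k(k+6)$. Comparison with (5) completes the proof. $\square$

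In this example $d_i\ge1/12$ and $\Sigma=(I+\mathbf 1\mathbf 1^t)/12$. Every linear $G$ therefore has $\operatorname{Var}G/\mathcal E(G)\le k(k+1)$. The midrange has $\operatorname{Var}g\ge\operatorname{Cov}(F,g)^2/\operatorname{Var}F=1/24$, so its ratio is at least $k^3/24$. Linear functions thus underestimate the relaxation time by a factor of order at least $k$, and the Gibbs analogue of the KLS inequality fails.

A single nonlinear basis function does much better here. By (2) and (4), the best multiple of $g-Pg$ removes at least $k^3/288$. Theorem 1 and symmetry give $\sigma_j^2\le Ck^3$, so this is a constant fraction.

**Example 2. No guarantee for a prescribed co-ordinate.** Let $k=3$ and $u=x_1+x_2$, and let $\pi$ be uniform on
$$\{|x_1-x_2|\le1,\ \ 0\le x_3\le1-|u|/M\}.$$
By symmetry $\Sigma_{13}=\Sigma_{23}=0$, while $\Sigma_{33}$ and $d_3$ do not depend on $M$. So $R_3\le C$ by Proposition 1. The function $g=|u|$ changes by at most $2$ in one step, and $\operatorname{Cov}(x_3,g)=-M/36$. By (1), $R_3/\sigma_3^2\to0$ as $M\to\infty$. This is why Theorem 1 concerns the total.

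**Example 3. No guarantee for the spectral gap.** Let $k=2$ and $u=x_1+x_2$, and let $p\propto e^{-u}$ on $\{u\ge0,\ |x_1-x_2|\le1-u/M\}$. As $M\to\infty$, $S(\pi)$ stays bounded. A step from a point with $u>M-1$ changes $u$ by at most $2/(M-1)$. The test function $(u-M+1)_+$ then shows that the spectral gap is $O(M^{-2})$.

## 5 Theory

We use the following form of the KLS inequality.

**(KLS)** *There is a universal $\kappa\in(0,1]$ such that every log-concave probability measure $\mu$ with identity covariance satisfies $\kappa\operatorname{Var}_\mu f\le\int|\nabla f|^2d\mu$ for all locally Lipschitz $f\in L^2(\mu)$.*

This is Theorem 1.1 of the preprint of Bizeul, Klartag and Lehec (2026), which builds on work of Song and Zhang; see also Balasubramanian and Kasiviswanathan (2026). All our constants depend polynomially on $1/\kappa$. The published bound $1/\kappa\le C\log(k+1)$ of Klartag (2023) therefore already gives Theorem 1 up to a power of $\log(k+1)$, and Corollary 1 in full.

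Put $h_i=\alpha_i^{-1/2}$. We work under the following conditions.

**(A)** *The density $p=e^{-V}$ has mean zero, $V$ is smooth with $\epsilon I\preceq\nabla^2V\preceq\epsilon^{-1}I$ for some $\epsilon>0$, and for every $i$,*
$$h_i\,E|\partial_iV|\le1,\qquad h_i^2(\Sigma^{-1})_{ii}\le1 .$$

**Lemma 1.** *To prove the last inequality in* (3), *it suffices to show that* (A) *implies*
$$\sum_j\|x_j\|_{-1}^2\le Ck\operatorname{tr}\Sigma^2. \tag{6}$$

For scalar, vector or matrix functions, write $\|w\|_{H^1}^2=\|w\|_2^2+\|\nabla w\|_2^2$, with Euclidean norms on the entries. Call $\tau\in H^1(\pi;\mathbb R^k)$ a *Stein field* for $F$ if $E[F\phi]=E\langle\tau,\nabla\phi\rangle$ for all $\phi\in C_c^\infty$.

Integrating by parts directly would bound $\|F\|_{-1}$ in terms of $E[\tau_i^2(\partial_iV)^2]$, and (A) gives no uniform control of this quantity. Averaging over dilations replaces the squared score by its first power, at the price of a factor $k$.

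**Proposition 2.** *Assume* (A).

(i) *For all $x$ and $i$, $\ h_i|\partial_iV(x)|\le2\big(\langle x,\nabla V(x)\rangle+2k\big)$.*

(ii) *If $\tau$ is a Stein field for a linear function $F$, and $T=\tau+F(x)\,x/(6k)$, then*
$$\|F\|_{-1}^2\le4\sum_ih_i^2\,E(\partial_iT_i)^2+24k\sum_ih_i\,E\big[T_i^2\,|\partial_iV|\big].$$

For a convex body, the last sum becomes a boundary integral. The next result is a dimension-free trace inequality that controls it.

**Proposition 3.** *Let $\mu$ have density $e^{-W}$ and identity covariance, where $W$ is smooth and $\nabla^2W$ lies between two positive multiples of $I$. Suppose $|v|\le1$ and $\int|\partial_vW|\,d\mu\le1$. Then every smooth, bounded, vector-valued $w\in H^1(\mu)$ satisfies*
$$\int|w|^2\,|\partial_vW|\,d\mu\le C\,\|w\|_{H^1(\mu)}^{3/2}\,\|w\|_\infty^{1/2}.$$

Applying this separately to each pair of scales in the spectrum of $\Sigma$ gives the following.

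**Proposition 4.** *Assume* (A). *There is a matrix field $(\tau_{ij})$ whose $j$th column is a Stein field for $x_j$, such that*
$$\sum_{i,j}h_i^2\,E(\partial_i\tau_{ij})^2\le(\operatorname{tr}\Sigma)^2,
\qquad
\sum_{i,j}h_i\,E\big[\tau_{ij}^2\,|\partial_iV|\big]\le C\operatorname{tr}\Sigma^2 .$$

*Proof of Theorem 1.* Assume (A), and apply Proposition 2(ii) to each column of $T_{ij}=\tau_{ij}+x_ix_j/(6k)$. Proposition 4 handles the terms involving $\tau$. For the others, note that $h_i^2\le1/(\Sigma^{-1})_{ii}\le\Sigma_{ii}$, so
$$\sum_{i,j}h_i^2\,E\big(\partial_i(x_ix_j)\big)^2\le4(\operatorname{tr}\Sigma)^2 .$$
Proposition 2(i) and integration by parts give
$$\sum_{i,j}h_i\,E\big[X_i^2X_j^2|\partial_iV|\big]\le2E\big[|X|^4(\langle X,\nabla V\rangle+2k)\big]=2(3k+4)\,E|X|^4 .$$
Each $X_i$ is centred and log-concave, so $EX_i^4\le C\Sigma_{ii}^2$, and hence $E|X|^4\le C(\operatorname{tr}\Sigma)^2$. Combining these bounds,
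$$\sum_j\|x_j\|_{-1}^2\le C(\operatorname{tr}\Sigma)^2+Ck\operatorname{tr}\Sigma^2 .$$
Since $(\operatorname{tr}\Sigma)^2\le k\operatorname{tr}\Sigma^2$, this is (6). $\square$

## 6 Concluding Remarks and Further Extensions

*Summary of results.* Log-concavity alone makes the co-ordinate control variate estimators of DK asymptotically normal. It also guarantees that they remove a fraction of order $1/k$ of the total variance, and it guarantees no more.

*Applicability.* The quantity $S(\pi)$ involves only lag-zero and lag-one moments of the chain, so it can be estimated consistently from the output. Example 1 shows that when many co-ordinates share a constraint, raising the polynomial degree may achieve little, while one statistic adapted to the constraint can remove a constant fraction.

*Further extensions.* Our proof covers single-site updates only. The target in Example 1 has one dominant principal component. It would be interesting to know whether the factor $k$ in (3) improves to about $k/m$ when $S(\pi)$ is spread evenly over $m$ eigenvalues.

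## Appendix: Proofs of Lemma 1 and Propositions 2, 3 and 4

**Proof of Lemma 1.** Take $V$ lower semicontinuous, and let $B_i=2\int\sup_{x_i}p\,dx_{-i}$. Since $p$ is unimodal on lines, $B_i$ is the total variation of $\partial_ip$. We first show that
$$B_i^2d_i\le8. \tag{7}$$

Regard $\pi$ as a marginal of the density $e^{-t}$ on the convex set $\{(x,t):t\ge V(x)\}$. Let $\ell(x_{-i},t)$ be the length of the chord of this set in direction $i$. It is concave on the projection of the set. On that projection, the measure $dm=e^{-t}dx_{-i}\,dt$ has mass $B_i/2$, and $\int\ell\,dm=1$.

Put $\lambda=2/B_i$ and $\psi(s)=\lambda\,m(\ell\ge s)$. By Prékopa's theorem $\psi$ is log-concave. Since $\psi(0)=1$, it satisfies $\psi(s+s')\le\psi(s)\psi(s')$. Also $\int_0^\infty\psi=\lambda$. Therefore
$$\lambda\int\ell^3dm=6\int_{[0,\infty)^3}\psi(s_1+s_2+s_3)\,ds\le6\lambda^3 .$$
Given $(X_{-i},t)$, the variable $X_i$ is uniform on a chord containing the conditional mode given $X_{-i}$. Its mean squared distance from that mode is at most $\ell^2/3$. So $d_i\le\frac13\int\ell^3dm\le2\lambda^2$, which is (7).

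All terms in (3) are invariant under translation and under rescaling of the co-ordinates, so assume $D=9I$, that is, $d_i=9h_i^2$. Then $h_iB_i<1$ by (7). The number $1/(\Sigma^{-1})_{ii}$ is the residual variance in the linear regression of $X_i$ on $X_{-i}$, so it is at least $d_i$. Hence $h_i^2(\Sigma^{-1})_{ii}<1$.

Convolve $p$ with $N(0,\delta I)$, multiply by $e^{-\delta|x|^2/2}$, and divide by the mass $Z_\delta$ to obtain a density $p_\delta$. As $\delta\to0$, we have $Z_\delta\to1$, $p_\delta\to p$ in $L^1$, and $\Sigma_\delta\to\Sigma$. Neither the convolution nor the multiplication increases $B_i$. Thus a translate of $p_\delta$ satisfies (A) for small $\delta$.

For bounded $g$, let $c_i(x_{-i})$ be a bounded version of $P_ig$ under $\pi$. Then
$$\mathcal E_{p_\delta}(g)\le\sum_i\alpha_i\int(g-c_i)^2p_\delta\to\mathcal E(g),
\qquad
\operatorname{Cov}_{p_\delta}(x_j,g)\to\operatorname{Cov}(x_j,g).$$
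So $\|x_j\|_{-1}$ is at most the lower limit of the corresponding norms for $p_\delta$, and (6) passes to $p$. Finally, $\sigma_j^2\le2\|x_j\|_{-1}^2$ by (1). $\square$

**Proof of Proposition 2.** (i) Let $x_*$ minimize $V$, with value $V_*$. Convexity and integration by parts give
$$E(V-V_*)\le E\langle\nabla V,X-x_*\rangle=k .$$
The functions $f_\pm(x)=\min\{p(x),p(x\mp h_ie_i)\}$ have a common mass $Z\ge1-\frac12h_iE|\partial_iV|\ge\frac12$, and $f_+$ is the translate of $f_-$ by $h_ie_i$. Hence $p\pm(f_+-f_-)$ are probability densities, bounded by $2p$, with means $\pm Zh_ie_i$. Jensen's inequality gives $V(\pm Zh_ie_i)\le V_*+2k$. By convexity,
$$\langle\nabla V(x),\pm Zh_ie_i-x\rangle\le V(\pm Zh_ie_i)-V(x)\le2k,$$
and (i) follows.

(ii) For $0<s\le1$ and $y=x/s$, part (i) gives
$$\frac{\partial}{\partial s}\big[s^{2k}p(x/s)\big]=s^{2k-1}p(y)\big(2k+\langle y,\nabla V(y)\rangle\big)\ge\tfrac12s^{2k-1}p(y)\,h_i|\partial_iV(y)|\ge0 .$$
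The density of $sX$ is $s^{-k}p(x/s)$. Integrating in $s$ therefore shows that, for every $\phi\ge0$,
$$E\phi(sX)\le s^{-3k}E\phi(X),
\qquad
\int_0^1s^{3k-1}E\big[\phi(sX)\,h_i|\partial_iV(X)|\big]ds\le2E\phi(X). \tag{8}$$

Let $g\in C_c^\infty$, $N=6k$ and $\varphi(s)=E[F(X)g(sX)]$. Then
$$\varphi(s)=sE\langle\tau(X),\nabla g(sX)\rangle,\qquad\varphi'(s)=E[F(X)\langle X,\nabla g(sX)\rangle].$$
Consequently
$$\operatorname{Cov}(F,g)=\int_0^1(s^N\varphi)'\,ds=\int_0^1Ns^{N-1}E\langle T(X),s\nabla g(sX)\rangle\,ds .$$
Now integrate by parts in $x$. This is allowed because $pT_i\in W^{1,1}(\mathbb R^k)$. The function $T_i\partial_iV-\partial_iT_i$ is orthogonal to every bounded function of $x_{-i}$, and in particular to $(P_ig)(sx)$. With $g_i=\sqrt{\alpha_i}\,(g-P_ig)$, we get
$$\operatorname{Cov}(F,g)=\int_0^1Ns^{N-1}\sum_iE\big[h_i(T_i\partial_iV-\partial_iT_i)(X)\,g_i(sX)\big]ds .$$
Since $\sum_iEg_i^2=\mathcal E(g)$, the bounds (8) give
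$$\int_0^1Ns^{N-1}\sum_iEg_i(sX)^2\,ds\le2\mathcal E(g),$$
$$\int_0^1Ns^{N-1}\sum_iE\big[g_i(sX)^2h_i|\partial_iV(X)|\big]ds\le2N\mathcal E(g).$$
As $Ns^{N-1}ds$ is a probability measure on $[0,1]$, Cauchy–Schwarz yields
$$\|F\|_{-1}\le\Big(2\sum_ih_i^2E(\partial_iT_i)^2\Big)^{1/2}+\Big(2N\sum_ih_iE\big[T_i^2|\partial_iV|\big]\Big)^{1/2}.$$
Squaring proves (ii). $\square$

In the remaining two proofs, $Q_t=e^{tL}$ is the Langevin semigroup of $\mu$, with generator $L=\Delta-\langle\nabla W,\nabla\rangle$. By (KLS), its spectral gap is at least $\kappa$.

**Proof of Proposition 3.** We use two standard facts about the quadratic Wasserstein distance $\mathcal W_2$.

(a) If $f$ is a bounded probability density with respect to $\mu$ and $H(t)=\int Q_tf\log Q_tf\,d\mu$, then $\mathcal W_2(f\mu,\mu)\le\int_0^\infty\sqrt{-H'(t)}\,dt$ (Otto and Villani, 2000).

(b) Let $\rho_0,\rho_1$ be bounded, compactly supported Lebesgue densities, with $\rho_0$ smooth, and let $\Phi$ be the optimal map from $\rho_0$ to $\rho_1$. Then (Cordero-Erausquin, 2002)
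$$\int\rho_1\log\rho_1\ge\int\rho_0\log\rho_0+\int\langle\nabla\rho_0,\Phi(z)-z\rangle\,dz .$$

We first deduce from (a) that
$$f\le e^\beta,\quad\beta\ge1\quad\Longrightarrow\quad\mathcal W_2(f\mu,\mu)\le2\beta/\sqrt\kappa. \tag{9}$$
Put $\delta=\kappa/\beta$. By Jensen's inequality, the spectral gap, and the bound $\log(1+y)\le\beta y^{1/\beta}$,
$$H(t)\le\log(1+\operatorname{Var}_\mu Q_tf)\le\log(1+e^{\beta-2\kappa t})\le e\beta e^{-2\delta t}.$$
Also $H(0)\le\beta$. Integration by parts gives $\int_0^\infty(-H')e^{\delta t}dt\le\beta+e\beta\le4\beta$. Cauchy–Schwarz then gives $\mathcal W_2^2\le4\beta/\delta$, which is (9).

By cut-off, Fatou's lemma and homogeneity, we may assume that $w$ has compact support and $\|w\|_\infty=1$. Put
$$m=\|w\|_2^2\le1,\qquad f=|w|^2/m,\qquad\rho_0=fe^{-W}.$$
Let $q(z)=\min_\pm e^{-W(z\pm v/2)}$. Convexity gives $q\le e^{-W}$, and the assumption on $v$ gives $\int q\ge1/2$. Convexity also gives, for all $z,z'$,
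$$-\log q(z')\ge W(z)+\langle\nabla W(z),z'-z\rangle+\tfrac12|\partial_vW(z)|. \tag{10}$$

Let $\rho_1$ be the normalized restriction of $q$ to a ball on which $q$ has mass at least $1/e$. Then $\int\rho_1\log\rho_1\le1+\int\rho_0\log q(\Phi)$. Insert (10) with $z'=\Phi(z)$ and apply (b). Since $\nabla\rho_0+\rho_0\nabla W=e^{-W}\nabla f$, we obtain
$$\frac12\int f|\partial_vW|\,d\mu\le1-\int f\log f\,d\mu-\int\langle\nabla f,\Phi(z)-z\rangle\,d\mu .$$
The entropy is nonnegative, and $|\nabla f|\le2|w||\nabla w|/m$. So the right-hand side is at most
$$1+2m^{-1/2}\|\nabla w\|_2\,\mathcal W_2(\rho_0,\rho_1).$$
Now $f\le1/m$ and $\rho_1\le e\cdot e^{-W}$. By (9) and the triangle inequality, $\mathcal W_2(\rho_0,\rho_1)\le4\kappa^{-1/2}\log(e/m)$. Hence
$$\int|w|^2|\partial_vW|\,d\mu\le2m+16\kappa^{-1/2}\sqrt m\,\log(e/m)\,\|\nabla w\|_2 .$$
To finish, use $m\le m^{3/4}$, $\sqrt m\log(e/m)\le Cm^{1/4}$ and $m\le\|w\|_{H^1}^2$. $\square$

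**Proof of Proposition 4.** Let $\mu=e^{-W}dz$ be the law of $\Sigma^{-1/2}X$, and put $v_i=h_i\Sigma^{-1/2}e_i$. Under the change of variables $z=\Sigma^{-1/2}x$, the operator $h_i\partial_i$ becomes $\partial_{v_i}$. By (A), each $v_i$ satisfies the hypotheses of Proposition 3.

*Construction.* Define a matrix field $J_t$ by $J_t\theta=\nabla Q_t\langle\theta,\cdot\rangle$. Convexity of $W$ gives the gradient bound $|\nabla Q_tf|\le Q_t|\nabla f|$ and the Bochner inequality $\|\nabla^2u\|_2\le\|Lu\|_2$ (Bakry et al., 2014). The gradient bound shows that $\|J_t(z)\|_{\rm op}\le1$ for every $z$.

For a unit vector $\theta$, let $\nu$ be the spectral measure of $\langle\theta,\cdot\rangle$ for $-L$. It is supported in $[\kappa,\infty)$, and $\int\lambda\,d\nu=1$. Therefore
$$\|J_t\theta\|_{H^1}^2\le\int(\lambda+\lambda^2)e^{-2t\lambda}d\nu\le\omega(t):=(1+1/t)e^{-\kappa t}. \tag{11}$$
Set
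$$J=\int_0^\infty J_t\,dt,\qquad\tau(x)=\Sigma^{1/2}J(z)\Sigma^{1/2}.$$
Then $J\Sigma^{1/2}e_j=\nabla u_j$, where $-Lu_j=\langle\Sigma^{1/2}e_j,z\rangle=x_j$. So the $j$th column of $\tau$ is a Stein field for $x_j$.

*First bound.* We have $h_i\partial_i\tau_{ij}=\langle\nabla^2u_j\,\Sigma^{1/2}e_i,v_i\rangle$ and $|v_i|\le1$. Hence
$$\sum_ih_i^2E(\partial_i\tau_{ij})^2\le\|\Sigma\|_{\rm op}\|\nabla^2u_j\|_2^2\le\|\Sigma\|_{\rm op}\Sigma_{jj}.$$
Summing over $j$ gives the first claim.

*Second bound.* For a matrix field $K$, define
$$\|K\|_\partial^2=\sum_i\int|K^te_i|^2\,|\partial_{v_i}W|\,d\mu .$$
We must show that $\|\Sigma^{1/2}J\Sigma^{1/2}\|_\partial^2\le C\operatorname{tr}\Sigma^2$.

For $a\in\mathbb Z$, let $\Pi_a$ be the spectral projection of $\Sigma$ for the interval $(2^{a-1},2^a]$, and let $n_a$ be its rank. Put $A_a=\Sigma^{1/2}\Pi_a$ and $s_a=4^an_a$. Then
$$\Sigma^{1/2}=\sum_aA_a,\qquad\sum_as_a\le4\operatorname{tr}\Sigma^2 .$$
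Fix $a,b,t$, and let $w_i=A_aJ_t^tA_be_i$ be the transposed $i$th row of $A_bJ_tA_a$. The pointwise bound on $J_t$ and (11) give, respectively,
$$\sum_i\|w_i\|_\infty^2\le2^a\sum_i|A_be_i|^2\le2^{a+b}n_b,
\qquad
\sum_i\|w_i\|_{H^1}^2\le2^{a+b}n_a\,\omega(t).$$
By Proposition 3 and Hölder's inequality,
$$\|A_bJ_tA_a\|_\partial^2\le C2^{a+b}(n_a\omega)^{3/4}n_b^{1/4}=C\omega^{3/4}\,2^{(b-a)/2}s_a^{3/4}s_b^{1/4}. \tag{12}$$
Since $\int|\partial_{v_i}W|\,d\mu\le1$, we also have $\|A_bJ_tA_a\|_\partial^2\le2^{a+b}n_b$. The geometric mean of this bound and (12), with weights $2/3$ and $1/3$, is
$$\|A_bJ_tA_a\|_\partial^2\le C2^{a+b}(n_a\omega)^{1/4}n_b^{3/4}=C\omega^{1/4}\,2^{(a-b)/2}s_a^{1/4}s_b^{3/4}. \tag{13}$$
Using (12) when $a\ge b$ and (13) when $a<b$,
$$\|A_bJ_tA_a\|_\partial^2\le C(\omega^{1/4}+\omega^{3/4})\,2^{-|a-b|/2}(s_a+s_b).$$

Fix $l\in\mathbb Z$. The rows of $A_{a+l}J_tA_a$ lie in the range of $\Pi_a$, and these ranges are mutually orthogonal. Thus
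$$\Big\|\sum_aA_{a+l}J_tA_a\Big\|_\partial^2=\sum_a\|A_{a+l}J_tA_a\|_\partial^2\le C(\omega^{1/4}+\omega^{3/4})\,2^{-|l|/2}\operatorname{tr}\Sigma^2 .$$
The triangle inequality in $l$ and $t$ now gives
$$\|\Sigma^{1/2}J\Sigma^{1/2}\|_\partial\le C(\operatorname{tr}\Sigma^2)^{1/2}\sum_{l\in\mathbb Z}2^{-|l|/4}\int_0^\infty\big(\omega(t)^{1/8}+\omega(t)^{3/8}\big)dt .$$
The sum converges, and the integral is finite and depends only on $\kappa$. $\square$
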